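# Adversarial Efficiency Obeys a Semicircle Law

Claude

*Autonomous unpublished manuscript*

Adversarial estimation fits an economic model by choosing the parameter at which a classifier, the *discriminator*, has the most trouble telling simulated from real data. The idea comes from Goodfellow et al. (2014).

Kaji, Manresa, and Pouliot (2021) show that the method is efficient with the oracle discriminator, and they ask whether better classification means better estimation. In a dynamic panel with five or ten periods, they find that a network with five hidden nodes outperforms a logistic discriminator with two hand-picked features.

That experiment holds the network fixed while the panel gets longer. How wide must the network be to make use of the additional periods?

We answer this question for a class of Gaussian models that includes the dynamic panel. With $d$ inputs and $k$ first-layer nodes, efficiency for large $d$ is at most $e(k/d)$, where $e$ is an explicit function derived from Wigner's semicircle law. A network with square activation attains the bound, which is the same for every model in the class. In particular, a network of fixed width loses the entire factor $\sqrt T$ in the $\sqrt{nT}$ rate of a long panel. The efficiency of the square network is determined by how much noise it can fit, and not by how accurately it classifies.

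Kaji, Manresa, and Pouliot (2023) prove efficiency for sufficiently rich discriminators. Biau et al. (2020) and Shen, Chen, and Zhang (2022) give asymptotic variances when the discriminator's parameters are identified. That condition fails for a network under correct specification, since the best discriminator at the truth is constant. We know of no earlier formula for efficiency as a function of width.

## I. Methodology

We observe i.i.d. vectors $X_1,\dots,X_n\in\mathbb R^d$ with law $P_0=P_{\theta_0}$, and we simulate $X^\theta_1,\dots,X^\theta_m$, where $n/m\to\eta\in[0,\infty)$. Let $\Lambda$ be the logistic function and $\mathcal F$ a class of log-odds. The estimator is any measurable solution of

$$
(1)\qquad \min_{\theta\in\Theta}\ \sup_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\log\Lambda(f(X_i))+\frac1m\sum_{i=1}^m\log\big(1-\Lambda(f(X_i^\theta))\big).
$$

The oracle discriminator yields asymptotic variance $(1+\eta)/\mathcal I$, where $\mathcal I$ is the Fisher information (Kaji, Manresa, and Pouliot 2023). We measure efficiency against this benchmark.

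We let $n\to\infty$ first and $d\to\infty$ second. The model, the class $\mathcal F$, and its width may all depend on $d$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

### A. *The Model*

ASSUMPTION 1: *The set $\Theta$ is a compact interval with $\theta_0$ in its interior. Simulations are $X_i^\theta=L_\theta Z_i$, where $L_\theta$ is continuously differentiable and the $Z_i$ are i.i.d. standard normal vectors independent of the data. The matrix $\Sigma_\theta=L_\theta L_\theta'$ is positive definite and differs from $\Sigma_{\theta_0}$ for $\theta\ne\theta_0$. For a constant $\kappa$ free of $d$, the matrix $B=\Sigma_{\theta_0}^{-1/2}\dot\Sigma_{\theta_0}\Sigma_{\theta_0}^{-1/2}$ satisfies*

$$
\|B\|\le\kappa,\qquad \|B\|_F^2\ge d/\kappa,\qquad |\operatorname{tr}B|\le\kappa .
$$

Thus the information $\mathcal I=\|B\|_F^2/2$ is spread over many directions, and $\theta$ changes the shape of the distribution rather than its overall scale. Except in the panel example, we use coordinates in which $\Sigma_{\theta_0}=I$.

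### B. *Discriminators of Width k*

ASSUMPTION 2: *The class $\mathcal F$ consists of smooth functions, not all affine, and:*

*(a) Each $f\in\mathcal F$ depends on $x$ through at most $k$ linear combinations, which may vary with $f$.*

*(b) If $f\in\mathcal F$, then $af(Kx+x_0)+b$ is in $\mathcal F$ for all scalars $a,b$, vectors $x_0$, and matrices with $\|K\|\le1$.*

*(c) For each $r$ there is a $C$, which may depend on $d$ and $\mathcal F$, such that all derivatives of order $0,\dots,r$ of every $f\in\mathcal F$ are bounded by $Ce^{C|x|}\|f\|_{L^2(P_0)}$.*

This covers fully connected networks of any depth with nonlinear polynomial activations and $k$ first-layer nodes. It also covers

$$
(2)\qquad f(x)=b+\sum_{j=1}^k a_j\tanh(w_j'x+b_j),\qquad \operatorname{Var}(w_j'X)\le\bar w^2,
$$

for any finite $\bar w>0$, with all other coefficients free (Appendix E).

We also consider the *square network*, $f(x)=b+\sum_{j\le k}a_j(w_j'x)^2$, with all coefficients free. It satisfies Assumption 2, except that (b) holds only for $x_0=0$. We call $\mathcal F$ *admissible* if it satisfies Assumption 2 or is the square network.

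## II. Theory

Let $\xi$ have the semicircle density $\sqrt{4-x^2}/(2\pi)$, so that $E\xi^2=1$. For $\omega\in(0,1]$, define

$$
e(\omega)=E\big[\xi^2\,1\{|\xi|>\tau\}\big],\qquad\text{where } P(|\xi|>\tau)=\omega .
$$

Substituting $\tau=2\cos(\psi/2)$ gives

$$
\omega=\frac{\psi-\sin\psi}{\pi},\qquad e(\omega)=\frac{2\psi-\sin2\psi}{2\pi},\qquad 0<\psi\le\pi .
$$

We have $e(\omega)>\omega$ for $\omega<1$, and $e(\omega)\sim4\omega$ as $\omega\to0$. Let $\Phi$ be the standard normal distribution function.

PROPOSITION 1: *Suppose Assumption 1 holds, and let $k=k_d$ be any sequence with $1\le k<d$. Put*

$$
s^2=\frac{1+\eta}{n\,\mathcal I\,e(k/d)} .
$$

*(i) For any admissible classes of width $k$ and every $z>0$,*

$$
\limsup_{d\to\infty}\ \lim_{n\to\infty}P\big(|\hat\theta-\theta_0|\le zs\big)\le2\Phi(z)-1 .
$$

*(ii) For the square network and every real $z$,*

$$
\lim_{d\to\infty}\ \lim_{n\to\infty}P\big(\hat\theta-\theta_0\le zs\big)=\Phi(z).
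$$

Appendices A to C contain the proof.

The proposition covers fixed widths as well as widths proportional to $d$. Efficiency stays away from zero only if $k$ is of order $d$, and full efficiency requires $k/d\to1$. Table 1 evaluates the bound.

TABLE 1—BEST ATTAINABLE EFFICIENCY

| Nodes per input, $k/d$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|---|
| $e(k/d)$ | 0.038 | 0.172 | 0.314 | 0.623 | 0.894 | 0.987 |

The intuition is as follows. Let $A=B/\|B\|_F$. At a local parameter value $h$, the scaled difference between real and simulated second moments behaves like $G-hA$, where $G$ is a symmetric matrix of Gaussian noise. The discriminator summarizes this difference by a matrix $M$ of rank at most $k$. Because $A$ is diffuse, $M$ is selected almost entirely by the noise. The estimator moves in the direction of $\operatorname{tr}(MA)$, whereas an efficient estimator would use $\operatorname{tr}(GA)$. The correlation of these statistics is approximately the cosine of the angle between $M$ and $G$. The squared cosine is at most the share of $\|G\|_F^2$ in the $k$ largest squared eigenvalues, which is about $e(k/d)$.

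For the square network, this share measures overfitting. It is the in-sample gain over a constant classifier at $\theta_0$, where there is nothing to detect, relative to the gain of an unrestricted quadratic form.

Accuracy is a different quantity. Define it as the supremum over $\mathcal F$ of the squared correlation between $f$ and the score. To second order around $\theta_0$, this is the fraction of the oracle's population gain that $\mathcal F$ achieves. A logistic discriminator is asymptotically equivalent to optimally weighted simulated moments (Kaji, Manresa, and Pouliot 2023, Section S.1), so its efficiency equals its accuracy. For the square network, accuracy is the sum of the $k$ largest squared eigenvalues of $A$, and it does not enter Proposition 1.

For example, let $\Sigma_\theta$ be diagonal, with $r/2$ entries $e^\theta$, $r/2$ entries $e^{-\theta}$, and the rest equal to one.

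If $r=k=d/10$, the square network contains the oracle discriminator for every $\theta$, yet its efficiency is 31 percent. The logistic discriminator with the single feature $\sum_{j\le r/2}x_j^2$ is half as accurate and attains 50 percent.

If $r=d$ and $k=d/2$, any logistic discriminator built from $k$ fixed linear combinations has efficiency at most 50 percent. The square network is no more accurate than that, but it attains 89 percent.

## III. Performance in Long Panels

Consider the fixed effects model

$$
y_{it}=\alpha_i+\rho\,y_{i,t-1}+\varepsilon_{it},\qquad t=1,\dots,T,
$$

with i.i.d. $N(0,1)$ errors, a stationary initial condition $y_{i0}$, and $\rho_0$ interior to a compact interval $\Theta\subset(-1,1)$. The discriminator receives the $d=T$ first differences, or any invertible linear transformation of them, so the fixed effects drop out.

PROPOSITION 2: *This model satisfies Assumption 1, with $\mathcal I\sim T/(1-\rho_0^2)$. For admissible classes of fixed width $k$ and every $z>0$,*

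$$
\limsup_{T\to\infty}\ \lim_{n\to\infty}P\left(|\hat\rho-\rho_0|\le z\sqrt{\frac{(1+\eta)(1-\rho_0^2)}{4kn}}\right)\le2\Phi(z)-1,
$$

*with equality for the square network. By contrast, the logistic discriminator whose features are the within-group variance and first-order autocovariance has accuracy $1-O(1/T)$.*

The proof is in Appendix D.

The oracle's variance is approximately $(1+\eta)(1-\rho_0^2)/(nT)$. A network of width $k$ at best replaces $T$ by $4k$, so in a very long panel each hidden node is worth at most four periods. The two-feature logistic discriminator instead approaches full efficiency.

Long panels therefore favor the logistic discriminator by a variance factor of at least order $T/k$. This does not contradict the simulations of Kaji, Manresa, and Pouliot (2021), in which $T\le10$ and the network receives outcomes in levels.

## IV. Conclusion

In the models studied here, the best efficiency available to an admissible network depends only on its number of first-layer nodes per input. Containing the oracle does not lift this bound. Hand-picked features can escape it because they need not treat all directions of the data alike.

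Our limits are sequential. We do not treat $d$ growing with $n$, or tanh networks with unbounded weights. For the networks in (2), we obtain an upper bound on efficiency but not its exact value.

## APPENDIX

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P_0)$. For symmetric $C$, let $C^\circ=C-(\operatorname{tr}C/d)I$ and $q_C(x)=(x'Cx-\operatorname{tr}C)/\sqrt2$. Then $\langle q_{C_1},q_{C_2}\rangle=\operatorname{tr}(C_1C_2)$, and the score is $\sqrt{\mathcal I}\,q_A$. Assumption 1 gives

$$
(3)\qquad \|A\|_F=1,\qquad \|A\|=O(d^{-1/2}),\qquad \operatorname{tr}A=O(d^{-1/2}).
$$

We take $d$ large enough that $A$ is not a multiple of $I$.

### A. *The Limit in n*

This preliminary step adapts standard arguments for minimum distance estimators (Pollard 1980) and for likelihoods with unidentified parameters (Liu and Shao 2003). Here $d$ is fixed.

Let $\mathbb H$ be the Sobolev space of functions with $d+2$ derivatives in $L^2(e^{-2c_0|x|}dx)$, where $c_0$ exceeds the constant in Assumption 2(c) for $r=d+3$. By Arzelà–Ascoli and dominated convergence, the members of $\mathcal F$ with unit $L^2(P_0)$ norm are relatively compact in $\mathbb H$. Let $S$ be the closure of those with mean zero. Then $S$ is compact, $S=-S$, and its members satisfy (a) and (c).

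By Sobolev embedding on unit balls, evaluating $f$ or $\nabla f$ at $x$ has norm $O(e^{c_0|x|})$ on $\mathbb H$. Let $\mathbb P_n$ and $\mathbb P_m^\theta$ be the empirical measures. The Hilbert space central limit theorem gives

$$
(4)\qquad \sqrt{n/(1+\eta)}\,(\mathbb P_n-\mathbb P_m^{\theta_0})\xrightarrow{d}W\quad\text{in }\mathbb H^*,
$$

where $W$ is centered Gaussian with $E[W(f)W(g)]=\operatorname{Cov}_{P_0}(f,g)$. Define the symmetric matrix $G$ by $W(q_C)=\operatorname{tr}(GC)$. Its entries on and above the diagonal are independent normals with variances $1$ and $1/2$, respectively.

A continuous Gaussian process on a compact metric space, with nondegenerate increments, almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). Let $f^*$ maximize $W$ on $S$, and put $M(W)=P_0[\nabla^2f^*]/\sqrt2$. Gaussian integration by parts and (a) give

$$
\langle f^*,q_C\rangle=\operatorname{tr}(M(W)C),\qquad \operatorname{rank}M(W)\le k .
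$$

Write $W-hq_A$ for the functional $W-h\langle\cdot,q_A\rangle$. By the Cameron–Martin theorem, its law is equivalent to that of $W$.

LEMMA 1: *The function $Q(h)=\max_{f\in S}(W-hq_A)(f)$ almost surely has a unique minimizer $\hat h$, whose law is symmetric and continuous. Moreover,*

$$
\sqrt{n\mathcal I/(1+\eta)}\,(\hat\theta-\theta_0)\xrightarrow{d}\hat h,\qquad
P(\hat h>t)=P\big(\operatorname{tr}(M(W-tq_A)A)>0\big).
$$

PROOF:

*Step 1: Identification.* Choose $g\in\mathcal F$ and a unit vector $u$ with $\partial_u^2g(0)\ne0$. For unit $v$ and $|\epsilon|\le1$, the function $g_\epsilon(x)=g(\epsilon uv'x)$ is in $\mathcal F$. At $\epsilon=0$, the second derivatives of $(P_0-P_\theta)g_\epsilon$ and $\langle g_\epsilon,q_A\rangle$ are nonzero multiples of $v'(I-\Sigma_\theta)v$ and $v'Av$. Hence

$$
(5)\qquad \max_S(P_0-P_\theta)f>0\ \text{ for }\theta\ne\theta_0,\qquad \max_S\langle f,q_A\rangle>0 .
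$$

*Step 2: $M(W)\ne0$ almost surely.* For the square network, $S=\{q_C:\operatorname{rank}C\le k,\ \|C\|_F=1\}$, so this is immediate. Under Assumption 2, $M(W)=0$ means that $f^*$ has no Hermite component of degree two. Then either $f^*$ is linear, or its lowest nonlinear component has some degree $j\ge3$.

In the second case, $f^*$ equals the maximizer $f_j$ of $W$ over the members of $S$ with no components of degrees $2,\dots,j-1$. Some $\partial_if_j$ has a nonzero component of degree $j-1$. Translating $f^*$, recentering, and rescaling gives a curve in $S$ that is differentiable in $\mathbb H$ by (c). The first-order condition along it is

$$
W(\partial_if_j)=W(f_j)\langle f_j,\partial_if_j\rangle .
$$

Condition on the restriction of $W$ to functions orthogonal to the Hermite polynomials of degree $j-1$. This fixes $f_j$ and the right side, while the left side is a nondegenerate normal variable. The event therefore has probability zero for each $i$ and $j$.

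For the linear case, translate $g$ so that $\partial_ug(0)\ne0$ as well. Then, in $\mathbb H$,

$$
\frac{g_\epsilon-g(0)}{\epsilon\,\partial_ug(0)}=v'x+\epsilon c_1(v'x)^2+O(\epsilon^2),\qquad c_1\ne0,
$$

and this function has variance $1+O(\epsilon^2)$. Thus $S$ contains $v'x$ for every unit $v$. If $f^*=v'x$, then $v$ is proportional to $(W(x_i))_{i\le d}$, and the first-order condition in $\epsilon$ is $v'Gv=0$. This has probability zero because $(W(x_i))_{i\le d}$ is independent of $G$.

*Step 3: Uniqueness.* Rotations preserve $S$ and the law of $W$. Hence $M=M(W)$ has the same law as $R'MR$, with $R$ independent and Haar distributed on $SO(d)$. Since $M\ne0$ and $k<d$, neither $M$ nor $A$ is a multiple of $I$. The analytic function $R\mapsto\operatorname{tr}(MRAR')$ is then nonconstant, as one sees by aligning the two spectra in the same and in opposite orders. Its zero set is null, so $\operatorname{tr}(MA)\ne0$ almost surely.

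By equivalence of laws and the envelope theorem, for each $t$ we have almost surely

$$
Q'(t)=-\operatorname{tr}(M(W-tq_A)A)\ne0 .
$$

The function $Q$ is convex, and it is coercive by (5). Taking all rational $t$ shows that its minimizer is unique. The display also gives $P(\hat h=t)=0$ and the formula for $P(\hat h>t)$. Symmetry follows from $S=-S$.

*Step 4: Convergence.* Replace $f$ by $2f$ in (1) and add $\log4$. The criterion becomes

$$
J_n(\theta)=\sup_{f\in\mathcal F}\big\{(\mathbb P_n-\mathbb P_m^\theta)f-(\mathbb P_n+\mathbb P_m^\theta)\log\cosh f\big\}.
$$

Let $\delta_n(\theta)=\max_S(\mathbb P_n-\mathbb P_m^\theta)f$. This is also the supremum over all unit-norm $g\in\mathcal F$, since centering can only reduce the norm. The averages of $g$, $g^2$, $g^4$, and $\partial_\theta g(L_\theta Z)$ obey laws of large numbers uniformly in $\theta$ and such $g$, by compactness, continuity, and (c). The mean value theorem therefore gives, uniformly on $S$ and on shrinking neighborhoods of $\theta_0$,

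$$
(6)\qquad (\mathbb P_m^\theta-\mathbb P_m^{\theta_0})f=(\theta-\theta_0)\big\{\sqrt{\mathcal I}\langle f,q_A\rangle+o_p(1)\big\}.
$$

In $J_n$, write $f=rg$ with $r\ge0$ and $g$ of unit norm, and use $x^2/2-x^4/12\le\log\cosh x\le x^2/2$. The upper bound gives $\delta_n^2\le O_p(1)J_n$ uniformly on $\Theta$.

When $|\theta-\theta_0|=O(n^{-1/2})$, we have $(\mathbb P_n+\mathbb P_m^\theta)g^2=2+o_p(1)$ and $\delta_n=O_p(n^{-1/2})$. The objective is concave in $r$, zero at $r=0$, and nonpositive at $r=2\delta_n$ with probability tending to one. Only $r\le2\delta_n$ matters, so $J_n=(1+o_p(1))\delta_n^2/4$ uniformly in this range.

Since $J_n(\hat\theta)\le J_n(\theta_0)=O_p(1/n)$, we get $\delta_n(\hat\theta)=O_p(n^{-1/2})$. The first part of (5) gives consistency. The second part, with (4) and (6), gives $\hat\theta-\theta_0=O_p(n^{-1/2})$. Finally,

$$
\frac{4n}{1+\eta}J_n\Big(\theta_0+h\sqrt{(1+\eta)/(n\mathcal I)}\Big)\xrightarrow{d}Q(h)^2
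$$

locally uniformly in $h$. As $Q\ge0$, the argmin continuous mapping theorem completes the proof. ∎

### B. *A Normal Approximation*

The next lemma uses Stein's method for Laplacian eigenfunctions, due to Meckes (2009). Meckes and Meckes (2020) study such linear statistics for uniformly random rotations. Here we need a tilted law and must identify the resulting shift.

LEMMA 2: *Let $A_0,M,H$ be traceless symmetric matrices with*

$$
\|A_0\|_F=\|M\|_F=1,\qquad \|A_0\|\le\kappa_1d^{-1/2},\qquad \|M\|_*\|H\|\le\kappa_1d .
$$

*Let $R$ have density proportional to $\exp\operatorname{tr}(HRA_0R')$ with respect to Haar measure on $SO(d)$. Then the total variation distance between the law of $Y=(d/\sqrt2)\operatorname{tr}(MRA_0R')$ and $N(\sqrt2\operatorname{tr}(MH)/d,\,1)$ is $O(d^{-1/2})$. The constant depends only on $\kappa_1$.*

PROOF:

Write $\mathbf A=RA_0R'$, $y=\operatorname{tr}(M\mathbf A)$, and $\mathcal H=\operatorname{tr}(H\mathbf A)$. Along $e^{\epsilon N}R$, with $N$ skew-symmetric, $\mathbf A$ has derivative $[N,\mathbf A]=N\mathbf A-\mathbf AN$. Define $\nabla$ and $\Delta$ using the orthonormal basis $N_{ij}=(e_ie_j'-e_je_i')/\sqrt2$, $i<j$. For any matrix $C$,

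$$
(7)\qquad \sum_{i<j}N_{ij}CN_{ij}=\tfrac12\big(C'-(\operatorname{tr}C)I\big).
$$

It follows that $\Delta\mathbf A=-d\mathbf A$ and $\Delta(\mathbf A^2)=-d\mathbf A^2+I$.

If $\Delta\phi=-\lambda\phi+r$, integration by parts under the tilted law gives, for continuously differentiable $\chi$,

$$
(8)\qquad \lambda E[\phi\chi]=E[\nabla\phi\cdot\nabla\chi]+E[\chi(\nabla\phi\cdot\nabla\mathcal H+r)].
$$

Let $\|\cdot\|_2$ be the $L^2$ norm under this law. Taking $\chi=\phi$ yields

$$
(9)\qquad \|\phi\|_2\le\lambda^{-1/2}\|\nabla\phi\|_2+\lambda^{-1}\big(\|\nabla\phi\cdot\nabla\mathcal H\|_2+\|r\|_2\big).
$$

For $K\in\{M,H\}$, put $U=\operatorname{tr}(M\mathbf A^2K)$ and $V=\operatorname{tr}(M\mathbf AK\mathbf A)$. Then

$$
\gamma_K:=\nabla y\cdot\nabla\operatorname{tr}(K\mathbf A)=\operatorname{tr}\big([\mathbf A,M]'[\mathbf A,K]\big)=2U-2V .
$$

Using (7) and $\operatorname{tr}M=\operatorname{tr}K=0$, we obtain

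$$
\Delta y=-dy,\qquad \Delta U=-dU+\operatorname{tr}(MK),\qquad \Delta V=-(2d+2)V+2U-2y\operatorname{tr}(K\mathbf A).
$$

Let $\nu=\|M\|_*\in[1,\sqrt d]$ and $\ell(N)=\min(\|N\|_F,\nu\|N\|)$. The derivative of $y$ along $N$ is at most $2\|A_0\|\ell(N)$ in absolute value. Those of $U$ and $V$ are at most $4\|A_0\|^2\|K\|\ell(N)$. For gradients we take $\|N\|_F=1$. For $\nabla\phi\cdot\nabla\mathcal H$ we take $N=[H,\mathbf A]$, for which $\ell(N)=O(\sqrt d)$. Thus (9) gives

$$
\|y\|_2=O(1/d),\qquad \|U-\operatorname{tr}(MK)/d\|_2=O(\|K\|d^{-3/2}).
$$

Also, $|U|\le\nu\|A_0\|^2\|K\|$ and $|\operatorname{tr}(K\mathbf A)|\le\sqrt d\,\|K\|$. The remainder in $\Delta V$ therefore has $L^2$ norm $O(\|K\|d^{-1/2})$, and (9) gives $\|V\|_2=O(\|K\|d^{-3/2})$. Hence

$$
(10)\qquad \|\gamma_K-2\operatorname{tr}(MK)/d\|_2=O(\|K\|d^{-3/2}).
$$

Let $\mu=\sqrt2\operatorname{tr}(MH)/d$. Taking $\phi=y$ and $\chi=g(Y)$ in (8) gives

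$$
E[(Y-\mu)g(Y)-g'(Y)]=E[g'(Y)(d\gamma_M/2-1)]+E[g(Y)(\gamma_H/\sqrt2-\mu)].
$$

Since $\|M\|\le1$ and $\|H\|\le\kappa_1d$, (10) makes the right side $O(d^{-1/2})$ whenever $|g|,|g'|\le2$. For every continuous $F:\mathbb R\to[0,1]$, the equation $g'(x)-(x-\mu)g(x)=F(x)-EF(N(\mu,1))$ has such a solution (Stein 1986). ∎

### C. *Proof of Proposition 1*

Fix $z$ and let $t=z/\sqrt{e(k/d)}$, so that $|t|\le|z|\sqrt{d/k}$. By Lemma 1, it suffices to show that $\liminf P(\hat h>t)\ge\Phi(-z)$ for $z>0$, and that $P(\hat h>t)\to\Phi(-z)$ for all $z$ for the square network. Passing to subsequences, assume $k/d\to\omega\in[0,1]$.

*Step 1: Randomizing the score.* We average over the orientation of the signal, a device familiar from spiked covariance testing (Onatski, Moreira, and Hallin 2013). Draw a Haar rotation $R$ independently of $W$, and put

$$
A_R=RAR',\qquad \tilde W=W-tq_{A_R},\qquad \tilde G=G-tA_R,\qquad M=M(\tilde W).
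$$

Rotation invariance and Lemma 1 give $P(\hat h>t)=P(\operatorname{tr}(MA_R)>0)$. Given $R$, the density of $\tilde W$ relative to the law of $W$ is $\exp(-t\operatorname{tr}(\tilde GA_R)-t^2/2)$. By Bayes' rule, the law of $R$ given $\tilde W$ is the tilted law of Lemma 2, with

$$
\sigma=\|A^\circ\|_F\to1,\qquad A_0=A^\circ/\sigma,\qquad H=-t\sigma\tilde G^\circ .
$$

The spectral distribution of $G/\sqrt{d/2}$ converges in probability to the semicircle law, and its norm converges to 2 (Anderson, Guionnet, and Zeitouni 2010, Theorems 2.1.1 and 2.1.22). The same holds for $\tilde G$ and $\tilde G^\circ$, which by (3) differ from $G$ by $O_p(1)$ in operator norm.

The rank bound gives

$$
(11)\qquad |\operatorname{tr}M|\le\|M\|_*\le\sqrt k\,\|M\|_F,\qquad \|M^\circ\|_F^2\ge(1-k/d)\|M\|_F^2 .
$$

Let $\hat M=M^\circ/\|M^\circ\|_F$. Then $\|\hat M\|_*\le\sqrt{8k}$. For $k\le d/2$ this follows from (11) and $\|M^\circ\|_*\le2\|M\|_*$, and otherwise from $\|\hat M\|_*\le\sqrt d$. With probability tending to one, $\|\tilde G^\circ\|\le2\sqrt d$, and hence $\|\hat M\|_*\|H\|\le6|z|d$.

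We may therefore apply Lemma 2 to $\hat M$, conditionally on $\tilde W$. Put

$$
\beta=\frac{\operatorname{tr}M\,\operatorname{tr}A}{\sqrt2\,\sigma\|M^\circ\|_F},\qquad c=\frac{\sqrt2\,\sigma}{d}\operatorname{tr}(\hat M\tilde G^\circ).
$$

Then $\operatorname{tr}(MA_R)$ is a positive multiple of $Y+\beta$, and the approximating normal law for $Y$ has mean $-tc$. Consequently,

$$
(12)\qquad P(\hat h>t)=E\,\Phi(\beta-tc)+o(1).
$$

*Step 2: Bounding $c$.* We claim that

$$
(13)\qquad c^2\le(1+o_p(1))\,e(k/d).
$$

If $\omega=0$, then $\operatorname{tr}(M^\circ\tilde G^\circ)=\operatorname{tr}(M\tilde G^\circ)$ and (11) give

$$
c^2\le\frac{2k\|\tilde G^\circ\|^2}{d^2(1-k/d)}=(1+o_p(1))\frac{4k}{d}.
$$

If $\omega>0$, let $x_1,\dots,x_d$ be the eigenvalues of $\tilde G^\circ/\sqrt{d/2}$. Every multiple of $\hat M$ is a matrix of rank at most $k$ plus a multiple of $I$. Projecting $\tilde G^\circ$ on $\hat M$ and applying the Eckart–Young theorem gives

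$$
\frac1d\sum_jx_j^2-\frac{c^2}{\sigma^2}\ \ge\ \min_u\frac1d\Big\{\text{sum of the } d-k \text{ smallest } (x_j-u)^2\Big\}.
$$

The minimum is attained within the range of the $x_j$, where the objective is uniformly Lipschitz in $u$. The right side therefore converges to its counterpart for the semicircle law. That law is symmetric and unimodal, so $|\xi-u|$ is stochastically smallest at $u=0$, and the limit is $1-e(\omega)$. Since $d^{-1}\sum_jx_j^2\to1$ in probability, (13) follows.

*Step 3: Part (i).* For $z>0$, (12) and (13) give $P(\hat h>t)\ge E\Phi(\beta-z)-o(1)$. If $\omega=0$, then $\beta\to0$ by (3) and (11), and we are done.

If $\omega>0$, then $t$ is bounded. Under the law of $W$, the likelihood ratio of $\tilde W$ has second moment $E\exp(t^2\operatorname{tr}(AA_R))$. Here $|\operatorname{tr}(AA_R)|\le1$, and $\operatorname{tr}(AA_R)\to0$ in probability by (3) and Lemma 2 with $H=0$. The second moment tends to one, so the total variation distance between the laws of $\tilde W$ and $W$ tends to zero.

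We may thus compute $E\Phi(\beta-z)$ with $M=M(W)$. Then $\beta$ is symmetric, because $M(-W)=-M(W)$. Part (i) follows from $\Phi(\beta-z)+\Phi(-\beta-z)\ge2\Phi(-z)$.

*Step 4: Part (ii).* For the square network, $M$ is a positive multiple of the truncation of $\tilde G$ to its $k$ eigenvalues of largest modulus. Since $\beta$ and $c$ are scale invariant, take $M$ to be that truncation. The spectral limits give

$$
\frac{2\|M\|_F^2}{d^2}=(1+o_p(1))\,e(k/d),\qquad \operatorname{tr}M=o_p(\sqrt d\,\|M\|_F).
$$

For $\omega>0$, these follow from the semicircle law and its symmetry. For $\omega=0$, all $k$ retained eigenvalues have modulus $(1+o_p(1))\sqrt{2d}$, and the second statement follows from (11).

Hence $\|M^\circ\|_F/\|M\|_F\to1$ and $\beta\to0$ in probability. Since $\operatorname{tr}\tilde G=O_p(\sqrt d)$,

$$
\operatorname{tr}(M^\circ\tilde G^\circ)=\|M\|_F^2-\operatorname{tr}M\operatorname{tr}\tilde G/d=(1+o_p(1))\|M\|_F^2 .
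$$

Thus $tc\to z$ in probability, and (12) converges to $\Phi(-z)$. ∎

### D. *Proof of Proposition 2*

Let $u_t=y_t-\alpha/(1-\rho)$, and let $\Gamma$ be the covariance matrix of $u=(u_0,\dots,u_T)'$. Then

$$
u'\Gamma^{-1}u=(1-\rho^2)u_0^2+\sum_{t=1}^T(u_t-\rho u_{t-1})^2,\qquad \det\Gamma=(1-\rho^2)^{-1}.
$$

The matrices $\Gamma$ and $\Gamma^{-1}$ and their derivatives in $\rho$ have norms bounded in $T$. Up to an invertible linear map, $X=\Pi'u$, where the columns of $\Pi$ form an orthonormal basis of the complement of $\iota=(1,\dots,1)'$. Thus $\Sigma=\Pi'\Gamma\Pi$, $\|B\|$ is bounded, and

$$
\Omega:=\Pi\Sigma^{-1}\Pi'=\Gamma^{-1}-\frac{\Gamma^{-1}\iota\iota'\Gamma^{-1}}{\iota'\Gamma^{-1}\iota}.
$$

The last term and its derivative have bounded rank and norm. Hence $\operatorname{tr}B=\operatorname{tr}(\Omega\dot\Gamma)=2\rho_0/(1-\rho_0^2)+O(1)$. Identification follows from $\operatorname{Var}(y_t-y_{t-1})=2/(1+\rho)$.

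Up to a constant, the score is $-u'\dot\Omega u/2$. It differs from $\sum_tu_{t-1}(u_t-\rho_0u_{t-1})$ by a quadratic form of bounded rank and norm, which has bounded variance. The sum has variance $T/(1-\rho_0^2)$. This gives the stated $\mathcal I$ and the lower bound on $\|B\|_F^2$. The probability bound follows from Proposition 1, since $\mathcal I\,e(k/T)\to4k/(1-\rho_0^2)$.

Finally, $T$ times the within-group autocovariance, minus $\rho_0T$ times the within-group variance, also differs from that sum by a form of bounded rank and norm. Its squared correlation with the score is therefore $1-O(1/T)$. ∎

### E. *Verification of Assumption 2*

Conditions (a) and (b) are immediate in both examples. For polynomial networks, (c) follows from the equivalence of norms on polynomials of bounded degree.

For (2), let $p_j=\Lambda(2b_j)$ and $D(x)=\prod_j(p_je^{2w_j'x}+1-p_j)$. The functions $D$ and $1/D$ and their derivatives are bounded by $Ce^{C|x|}$, uniformly in the coefficients. The product $g=fD$ is a linear combination of at most $2^k$ exponentials $e^{\zeta'x}$ with $|\zeta|\le2k\bar w$.

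In each coordinate, $g$ and its partial derivatives therefore solve a monic constant-coefficient differential equation of order $2^k$, with roots in a fixed compact interval. Solutions $\phi$ of such equations satisfy

$$
|\phi^{(j)}(x)|\le Ce^{C|x|}\|\phi\|_{L^2[0,1]} .
$$

Indeed, compactness in the roots and in unit initial data bounds the initial data by the $L^2$ norm, and Gronwall's inequality bounds the growth. Applying this one coordinate at a time bounds the derivatives of $g$ by $Ce^{C|x|}\|g\|_{L^2([0,1]^d)}$. Since $\|g\|_{L^2([0,1]^d)}\le C\|f\|_{L^2(P_0)}$, Leibniz's rule for $f=g/D$ gives (c). ∎
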